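# Schatten Regularization and Limit Theorems arising from Gradient Descent with Temporally Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise that is correlated across iterations is injected into gradient descent to improve generalization and to obtain differential privacy. The minimizers that such noise selects have been identified for independent noise and for its first differences. We determine the slow motion along a manifold of minimizers of a general smooth loss, for isotropic Gaussian noise whose spectral density behaves like $|\omega|^p$ at the origin, for every $p>-1$. Let $H$ be the Hessian of the loss. At small step size, the iterates follow the gradient flow of $\operatorname{tr}H^p$ if $0<p<1$, and that of $\operatorname{tr}H$ if $p\ge1$. Fractional noise with Hurst index $\mathsf h<1/2$ thus penalizes the Schatten quasi-norm of order $1-2\mathsf h$. The limit is a diffusion for short-memory noise ($p=0$), and a fractional motion that ignores sharpness for long-memory noise ($p<0$). We also obtain the regularizer at any fixed stable step size, and describe the regularizers that can be targeted by shaping the spectrum. The deterministic limits follow from one non-asymptotic theorem, which requires neither stationarity nor a Markov property.

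## 1. Introduction

Perturbed gradient descent (PGD) is the iteration

$$\theta_{k+1}=\theta_k-\eta\nabla L(\theta_k)+w_k,\qquad \theta_k\in\mathbb R^d, \tag{1}$$

where $L$ is a training loss and $w_k$ is injected noise. Independent noise is used to escape saddle points [1]. Several methods correlate the noise in time. Anti-PGD [2] uses differences of independent variables, and was found to generalize better than PGD. Fractional PGD [3] uses increments of fractional Brownian motion. Private learning uses linearly filtered Gaussian noise [4], notably with the square-root filter and its variants [5, 6].

For overparameterized models, the minimizers of $L$ typically form a manifold $\Gamma$. Noise moves the iterates slowly along $\Gamma$, and this motion decides which solution is learned. Label noise decreases the trace of the Hessian $H$ [7, 8]. Li, Wang and Arora [9] derived a general limiting equation from a theorem of Katzenberger [10]. Shalova, Schlichting and Peletier [11] extended it to many forms of injection, including Anti-PGD, which also decreases $\operatorname{tr}H$. These results rest on independence in time. Anti-PGD is covered because a change of variables restores that independence.

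No such change of variables is available for fractional noise. Lucchi et al. [3] analyzed it on quadratic losses, where $H$ is constant. They closed by suggesting that correlation could be used to target minima according to their flatness, and by asking for an analysis of more complex objectives. To our knowledge the resulting question has remained open: *which notion of flatness, if any, does a given noise correlation minimize?*

### 1.1. Our contribution

First, we show that for a large class of high-pass Gaussian noises, (1) tracks an explicit gradient flow on $\Gamma$ with a polynomial error bound (Theorem 1).

Second, we classify the limits for stationary noise with spectral density of order $|\omega|^p$ at the origin. When the noise has amplitude $\eta$, as gradient noise does, and $\eta\to0$, the outcome is the following.

| Exponent | Number of iterations | Motion along $\Gamma$ |
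|---|---|---|
| $-1<p<0$ | $\eta^{-2/(1-p)}$ | fractional motion, no regularizer |
| $p=0$ | $\eta^{-2}$ | Brownian motion with a log-determinant drift |
| $0<p<1$ | $\eta^{-2-p}$ | gradient flow of $\operatorname{tr}H^p$ |
| $p=1$ | $\eta^{-3}/\log(1/\eta)$ | gradient flow of $\operatorname{tr}H$ |
| $p>1$ | $\eta^{-3}$ | gradient flow of $\operatorname{tr}H$ |

The previously known cases are independent noise in the second row and Anti-PGD in the last. We also treat fixed step sizes, and describe the regularizers that become available when the spectrum may depend on $\eta$.

The results concern full gradients, additive isotropic Gaussian noise, a fixed dimension and a starting point on $\Gamma$. Minibatch noise and momentum are not covered.

Below, $C$ denotes a constant that may change from line to line, and $\Rightarrow$ denotes convergence in law for the uniform norm on $[0,T]$. Section 2 lists the assumptions and Section 3 defines the regularizers. The results are stated in Section 4 and proved in Section 5. Three auxiliary lemmas are proved in the appendices.

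## 2. Preliminaries

### 2.1. The manifold of minimizers

**Assumption 1.** The loss $L$ is smooth, and $\nabla L$ vanishes on a smooth embedded submanifold $\Gamma\subset\mathbb R^d$. For $x\in\Gamma$, the matrix $H(x)=\nabla^2L(x)$ has kernel $T_x\Gamma$, and its other eigenvalues lie in $(0,2/\eta_0)$. Moreover, $\theta_0\in\Gamma$ and $0<\eta\le\eta_0$.

This assumption is in force throughout. All arguments are local, so the upper bound on the eigenvalues can be dropped when $\eta\to0$.

Let $P(x)$ be the orthogonal projection onto $T_x\Gamma$, and $Q=I-P$. The nearest-point projection $\Pi$ is smooth on a tubular neighborhood of $\Gamma$, and $D\Pi=P$ on $\Gamma$. Write $\mathcal T=D^2(\nabla L)$. A bilinear map acts on matrices by linear extension of $\mathcal T[uv^\top]=\mathcal T[u,v]$. The vector $J=D^2\Pi[P]$ is the trace of the second fundamental form. Differentiating $HP=0$ along $\Gamma$ and multiplying by $P$ gives

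$$P\,\mathcal T[Pu,Pv]=0,\qquad u,v\in\mathbb R^d. \tag{2}$$

### 2.2. Gaussian noise and spectral densities

The coordinates of $(w_k)$ are always independent copies of one centered scalar Gaussian sequence. Variances and spectra refer to a single coordinate. Put $S_k=w_0+\dots+w_{k-1}$.

**Assumption 2.** There are $\varepsilon>0$ and $\delta\in(0,1]$ such that, for all $0\le j\le k$,

$$\operatorname{Var}(S_k-S_j)\le\varepsilon^2\big(1+\eta(k-j)\big)^{1-\delta}, \tag{3}$$

and, for every finitely supported real sequence $(a_k)_{k\ge0}$ with $a_0=0$,

$$\operatorname{Var}\Big(\sum_k a_kw_k\Big)\le\varepsilon^2\sum_k\Big[\eta a_k^2+\eta^{-1}(a_{k+1}-a_k)^2\Big]. \tag{4}$$

Thus $\varepsilon$ bounds the noise accumulated over the relaxation time $1/\eta$. Condition (3) says that further accumulation is subdiffusive. Condition (4) excludes sharp spectral peaks.

**Assumption 3.** We have $w_k=\sigma\xi_k$, where $\xi$ is a fixed stationary sequence with covariance $\int_{-\pi}^{\pi}e^{ik\omega}f(\omega)\,d\omega$ and

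$$f(\omega)=\frac1{2\pi}C_f(\omega)|\omega|^p,\qquad p>-1. \tag{5}$$

The function $C_f$ is bounded and continuous at $0$, with $C_f(0)=1$.

This is the parametrization used for filtered Gaussian processes in [12]. Up to a constant factor, fractional Gaussian noise with Hurst index $\mathsf h$ satisfies (5) with $p=1-2\mathsf h$. The square-root filter $(1-z)^{1/2}$ has $p=1$, and Anti-PGD has $p=2$.

Set $e_p(\eta)=\eta^{p-1}$ for $p<1$, $e_1(\eta)=\log(2+1/\eta)$, and $e_p(\eta)=1$ for $p>1$. We call a sequence of pairs $(\eta,\sigma)$ *admissible* if $\sigma^2e_p(\eta)\to0$ and $\eta$ is at least a fixed power of $\sigma^2e_p(\eta)$. Examples are $\sigma=\eta\to0$, and $\sigma\to0$ with $\eta$ fixed.

**Lemma 1.** *Suppose $w$ is stationary with spectral density at most $C\sigma^2|\omega|^p$. Let $\varepsilon^2$ be a sufficiently large constant times $\sigma^2e_p(\eta)$. If $p>0$, Assumption 2 holds with $\delta=\min(p,1/2)$. If $-1<p\le0$, then $\operatorname{Var}S_n\le C\sigma^2n^{1-p}\le\varepsilon^2(1+\eta n)^{1-p}$.*

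*Proof.* We have $\operatorname{Var}S_n\le C\sigma^2\int_0^\pi\omega^p\min(n^2,\omega^{-2})\,d\omega$. The integral is $O(n^{1-p})$, $O(\log(1+n))$ or $O(1)$ for $p<1$, $p=1$ or $p>1$, respectively. Together with $1+n\le(2+1/\eta)(1+\eta n)$, this gives the bounds on $\operatorname{Var}S_n$. For $p>0$ and $|\omega|\le\pi$,

$$|\omega|^p\le Ce_p(\eta)\big(\eta+\eta^{-1}|1-e^{i\omega}|^2\big),$$

so (4) follows from Parseval's identity. ∎

### 2.3. The second Wiener chaos

For jointly Gaussian centered real vectors $U$ and $V$,

$$\operatorname{Var}\langle U,V\rangle\le2\,\mathbb E|U|^2\;\|\operatorname{Cov}V\|_{\rm op}. \tag{6}$$

Indeed, write $U=A_1g$ and $V=A_2g$ with $g$ standard normal. The variance is twice the squared Frobenius norm of the symmetric part of $A_1^\top A_2$, and $\|A_1^\top A_2\|_F\le\|A_1\|_F\|A_2\|_{\rm op}$.

## 3. Spectral regularizers

**Definition 1.** For a real analytic function $\varphi$ on $(0,2/\eta_0)$ and $x\in\Gamma$, let

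$$R_\varphi(x)=\sum_{i:\,\lambda_i(x)>0}\varphi(\lambda_i(x)),$$

where $\lambda_i(x)$ are the eigenvalues of $H(x)$. The *gradient flow of $R_\varphi$* is the solution of $\dot X=-\nabla_\Gamma R_\varphi(X)$ with $X(0)=\theta_0$.

The function $R_\varphi$ is smooth, and its gradient along $\Gamma$ is

$$\nabla_\Gamma R_\varphi=P\,\mathcal T[Q\varphi'(H)], \tag{7}$$

where $\varphi'$ is applied on the normal space only. For polynomials, (7) follows by differentiating $\operatorname{tr}\varphi(H)$ and using (2). The general case follows by $C^1$ approximation.

### 3.1. From the linear response perspective

Run (1) from the origin on the scalar loss $\lambda z^2/2$. The variance after $k$ steps is a polynomial $v_k$ in $\lambda$. We associate with it a function $\psi_k$:

$$v_k(\lambda)=\operatorname{Var}\Big(\sum_{j=0}^{k-1}(1-\eta\lambda)^{k-1-j}w_j\Big),\qquad \psi_k'=\frac\eta2\,v_k. \tag{8}$$

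If $w$ is stationary with spectral measure $\mu_w$, then $v_k(\lambda)$ tends to

$$v_\infty(\lambda)=\int_{-\pi}^{\pi}\frac{\mu_w(d\omega)}{\eta^2\lambda^2+4(1-\eta\lambda)\sin^2(\omega/2)}. \tag{9}$$

Under Assumption 3 we define $\varphi_\eta$ by $\varphi_\eta'=\eta v_\infty/(2\sigma^2)$. It does not depend on $\sigma$.

Heuristically, the normal fluctuations of $\theta_k$ have covariance $Qv_k(H)$. The quadratic part of $\nabla L$ turns them into a mean tangential displacement $-\frac\eta2P\mathcal T[Qv_k(H)]=-\nabla_\Gamma R_{\psi_k}$ per step.

### 3.2. Further existing results

This heuristic is due to Blanc et al. [7] in the case of independent noise. Formulas like (9) are used in [6] to compute the risk of correlated noise on convex problems. For correlated noise, the difficulty in making the heuristic rigorous is the tangential term $P(\theta_k)w_k$. It is much larger than the drift, it is not a martingale difference, and its coefficient depends on the same noise.

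Averaging for slow equations driven by fractional Brownian motion is studied in [13]. In our problem one noise drives both the slow and the fast variables, and the drift appears only at second order.

## 4. Main Results

### 4.1. A non-asymptotic description of the slow motion

**Theorem 1.** *Fix $\delta\in(0,1]$, $A>0$, $T>0$ and a compact set $K_0\subset\Gamma$. There is a constant $C$, depending only on these data and on $L$, $\Gamma$ and $\eta_0$, with the following property. Let Assumption 2 hold, let $\eta\ge\varepsilon^A$, and let $N\le T/(\eta\varepsilon^2)$. Suppose that the solution of*

$$\dot y(t)=-\nabla_\Gamma R_{\psi_{\lfloor t\rfloor}}(y(t)),\qquad y(0)=\theta_0, \tag{10}$$

*stays in $K_0$ for $t\le N$. Then*

$$\mathbb P\Big(\max_{k\le N}|\theta_k-y(k)|>C\varepsilon^{\delta/25}\Big)\le C\varepsilon^{\delta/25}.$$

The noise therefore affects the slow motion only through the variances it produces on scalar quadratics. We have not optimized the exponent $\delta/25$.

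### 4.2. Large-time limiting theorems

In each statement below, $T$ is any time such that the limiting process exists in $\Gamma$ on $[0,T]$ almost surely. Convergence to a gradient flow is uniform on $[0,T]$, in probability.

#### 4.2.1. Deterministic limits arising from high-pass noise

**Corollary 1.** *Let Assumption 3 hold with $p>0$, and let $(\eta,\sigma)$ be admissible with $\eta\to0$. Put $s=\eta\sigma^2e_p(\eta)$. Then $\theta_{\lfloor t/s\rfloor}$ converges to the gradient flow of*

$$\begin{cases}\dfrac{\operatorname{tr}H^p}{4p\cos(\pi p/2)}, & 0<p<1,\\[3mm] \dfrac{\operatorname{tr}H}{2\pi}, & p=1,\\[3mm] \displaystyle\Big(\int_{-\pi}^{\pi}\frac{f(\omega)\,d\omega}{8\sin^2(\omega/2)}\Big)\operatorname{tr}H, & p>1.\end{cases}$$

Every $p>0$ removes the diffusion along $\Gamma$. The order of the Schatten penalty equals the order of the spectral zero until $p=1$, where it saturates. The square-root filter of private learning sits exactly at this transition.

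**Example 1.** The exponent can change the learned predictor. Consider the diagonal linear network

$$L(u)=\tfrac12\big|\mathsf X(u\odot u)-\mathsf y\big|^2,\qquad \mathsf X=\begin{pmatrix}1&1&3\\1&-1&0\end{pmatrix},\qquad \mathsf y=\begin{pmatrix}1\\0\end{pmatrix}.$$

Its positive minimizers form the curve $u\odot u=(z/2,\,z/2,\,(1-z)/3)$, $0<z<1$. The positive Hessian eigenvalues there are $4(3-2z)$ and $4z$. The flow of $\operatorname{tr}H=4(3-z)$ always moves toward the 2-sparse predictor at $z=1$. For $0<p<1$, the flow of $\operatorname{tr}H^p$ moves toward the 1-sparse predictor at $z=0$ whenever it starts below $3/(2+2^{1/(1-p)})$. From any $z<1/2$, Anti-PGD and fractional PGD with $\mathsf h=1/4$ therefore head for different solutions.

**Corollary 2.** *Let Assumption 3 hold with $p>0$. If $\eta$ is fixed and $\sigma\to0$, then $\theta_{\lfloor t/\sigma^2\rfloor}$ converges to the gradient flow of $R_{\varphi_\eta}$.*

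For Anti-PGD, (9) gives $\varphi_\eta(\lambda)=-\log(2-\eta\lambda)$, which has the form of the label-noise regularizer in [8]. For the square-root filter, with $\mu=1-\eta\lambda\in(0,1)$, it gives

$$\varphi_\eta'(\lambda)=\frac{\eta}{\pi\sqrt\mu\,(1+\mu)}\log\frac{1+\sqrt\mu}{1-\sqrt\mu}.$$

Remark 1 in Section 5.2 shows that both corollaries also hold for this filter when it is started at time zero, as it is in practice.

We next allow the spectrum to depend on $\eta$. For a finite measure $\nu$ on $[0,\infty]$, let

$$\phi_\nu'(\lambda)=\int_{[0,\infty]}\frac{1+u^2}{\lambda^2+u^2}\,\nu(du), \tag{11}$$

where the integrand equals $1$ at $u=\infty$.

**Corollary 3.**

*(i) Take any sequence of stationary noises satisfying Assumption 2, with $\varepsilon\to0$, $\eta\to0$, $\eta\ge\varepsilon^A$, and $\delta$ and $A$ fixed. Along a subsequence, $\theta_{\lfloor t/(\eta\varepsilon^2)\rfloor}$ converges to the gradient flow of $R_{\phi_\nu}$ for some finite measure $\nu$.*

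*(ii) For every finite measure $\nu$, there are step sizes $\eta\to0$ and stationary Gaussian noises such that $\theta_{\lfloor 2t/\eta^2\rfloor}$ converges to the gradient flow of $R_{\phi_\nu}$.*

The family (11) runs from $-\sum_i\lambda_i^{-1}$ through $\sum_i\log\lambda_i$ to $\operatorname{tr}H$. Every $\phi_\nu$ is nondecreasing and concave. In particular, the family does not contain $\lambda^q$ for any $q>1$.

#### 4.2.2. Diffusive limits arising from short-memory noise

**Theorem 2.** *Let $w_k=\sigma\sum_{j\ge0}c_jg_{k-j}$, where the $g_k$ are independent standard normal vectors, $\sum_jc_j=1$, and $\sum_jj^{\delta/2}|c_j|<\infty$ for some $\delta>0$. (Assumption 3 then holds with $p=0$.) Let $(\eta,\sigma)$ be admissible, with $\eta$ fixed or $\eta\to0$. Put $\varphi=\varphi_\eta$ in the first case and $\varphi=\frac14\log$ in the second. Then $\theta_{\lfloor t/\sigma^2\rfloor}\Rightarrow X(t)$, where*

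$$dX=P(X)\,dW+\tfrac12J(X)\,dt-\nabla_\Gamma R_\varphi(X)\,dt,\qquad X(0)=\theta_0. \tag{12}$$

The first two terms of (12) define Brownian motion on $\Gamma$. For independent noise and $\eta\to0$, this is the isotropic case of [9]. Short-memory correlation thus leaves the regularizer unchanged as $\eta\to0$, but changes it at a fixed step size.

#### 4.2.3. Fractional limits arising from long-memory noise

**Theorem 3.** *Let Assumption 3 hold with $-1<p<0$, and put $\mathsf h=(1-p)/2$. Along every admissible sequence, $\theta_{\lfloor t\sigma^{-1/\mathsf h}\rfloor}\Rightarrow X(t)$, where $X(0)=\theta_0$ and*

$$dX=c_p\,P(X)\,dB^{\mathsf h},\qquad c_p^2=\frac2\pi\int_{\mathbb R}\sin^2(u/2)\,|u|^{p-2}\,du. \tag{13}$$

*Here $B^{\mathsf h}$ is a standard $d$-dimensional fractional Brownian motion, and (13) is a Young equation.*

The limit depends on $L$ only through the set $\Gamma$. Long-memory noise moves the iterates a macroscopic distance before sharpness has any effect.

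## 5. Proofs of Results in Section 4

We group the steps into blocks, a device also used in [14], and expand each block to second order in the noise. The quadratic part is controlled by its variance, as is classical for functionals of Gaussian sequences [15]. The main observation concerns the linear part. Sampled at block ends and viewed in slow time, subdiffusive noise has a *small* Hölder norm for an exponent *above* $1/2$, however rough it is within a block. Young's inequality [16] then removes it.

**Linear estimates.** Fix a compact set $K\subset\Gamma$. Choose $\kappa>0$ such that the positive eigenvalues of $H$ on $K$ lie in the interior of the disc $\mathbb D=\{\zeta\in\mathbb C:|1-\eta_0\zeta|\le1-\kappa\eta_0\}$. Note that $0\notin\mathbb D$. By convexity and Cauchy's formula, for $\zeta\in\mathbb D$, $x\in K$ and any polynomial $g$,

$$|1-\eta\zeta|\le1-\kappa\eta,\qquad Q\,g(H)=\frac1{2\pi i}\oint_{\partial\mathbb D}g(\zeta)(\zeta-H(x))^{-1}d\zeta. \tag{14}$$

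For $l<k$, summation by parts gives

$$Z^\zeta_{l,k}:=\sum_{j=l}^{k-1}(1-\eta\zeta)^{k-1-j}w_j=(1-\eta\zeta)^{k-1-l}(S_k-S_l)+\eta\zeta\sum_{j=l+1}^{k-1}(1-\eta\zeta)^{k-1-j}(S_k-S_j).$$

Hence, in the Euclidean norm or in $L^2$, and uniformly in $\zeta\in\mathbb D$,

$$\|S_k-S_j\|\le\rho\,(1+\eta(k-j))\ \text{ for } l\le j\le k\quad\Longrightarrow\quad\|Z^\zeta_{l,k}\|\le C\rho. \tag{15}$$

Suppose for the moment that

$$\operatorname{Var}(S_k-S_j)\le\varepsilon^2(1+\eta(k-j)),\qquad 0\le j\le k. \tag{16}$$

For real $\lambda\in\mathbb D$ we have $Z^\lambda_{0,k}=Z^\lambda_{l,k}+(1-\eta\lambda)^{k-l}Z^\lambda_{0,l}$. With (15), this gives

$$\sup_{\mathbb D}|v_k|\le C\varepsilon^2,\qquad |v_k(\lambda)-\operatorname{Var}Z^\lambda_{l,k}|\le C\varepsilon^2(1-\kappa\eta)^{k-l}. \tag{17}$$

Put $F_k=\nabla_\Gamma R_{\psi_k}$. By (7), (14) and (17), and after multiplication by a fixed cutoff, $F_k$ extends from $K$ to $\mathbb R^d$ with $\|F_k\|_{C^1}\le C\eta\varepsilon^2$. We likewise extend $P$ and the drift of (12) from $K$ to smooth functions with compact support.

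**Blocks.** Choose a block length $m$ and exponents $\gamma>0$ and $a\in[0,1]$. Put $M=\eta m$ and $\rho=\varepsilon^{1-\gamma}$. Let $\mathcal E_a$ be the event

$$|S_k-S_j|\le\rho\,(1+\eta(k-j))^a\qquad\text{for all }0\le j\le k\le N+m. \tag{18}$$

Suppose $\operatorname{Var}(S_k-S_j)\le\varepsilon^2(1+\eta(k-j))^{2a}$, and $N+m$ is at most a fixed power of $1/\varepsilon$. Then Gaussian tails and a union bound give $\mathbb P(\mathcal E_a^c)\le C\varepsilon$.

Write $s_b=S_{bm}$. Within block $b$, put

$$\tilde S_k=S_{bm+k}-S_{bm},\qquad \tilde Z_k(x)=\sum_{j=0}^{k-1}(I-\eta H(x))^{k-1-j}Q(x)\,w_{bm+j}.$$

With all coefficients evaluated at $x\in K$, define the following quadratic form in the noise of that block:

$$q_b(x)=\frac12D^2\Pi[P\tilde S_m,P\tilde S_m]-\frac\eta2\sum_{k=0}^{m-1}P\,\mathcal T[2P\tilde S_k+\tilde Z_k,\tilde Z_k]. \tag{19}$$

Let $x_b=\Pi(\theta_{bm})$, or $x_b=\theta_{bm}$ if $\Pi$ is undefined there. Let $\tau$ be the first $b$ with $x_b\notin K$, and put $B=\lfloor N/m\rfloor$.

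**Lemma 2.** *There is $c>0$ such that the following holds on $\mathcal E_a$ whenever $M\ge1/c$ and $M^4\rho\le c$. For all $b<\tau$ with $b\le B$,*

$$\max_{0\le k\le m}|\theta_{bm+k}-x_b|\le C\rho M^a,\qquad \big|x_{b+1}-x_b-P(x_b)(s_{b+1}-s_b)-q_b(x_b)\big|\le C\rho^2M^a.$$

**Lemma 3.** *Let $M\ge1$.*

*(i) Under (16), $\big\|\sup_K|q_b|\big\|_{L^n}\le C_n\varepsilon^2M^{3/2}$ for every $n\geq 1$. Moreover, uniformly on $K$,*

$$\mathbb Eq_b(x)=\tfrac12\operatorname{Var}(\tilde S_m)\,J(x)-\sum_{k=0}^{m-1}F_{bm+k}(x)+O(\varepsilon^2).$$

*(ii) Under Assumption 2, $\mathbb E\sup_K|q_b-\mathbb Eq_b|\le C\varepsilon^2M^{1-\delta/2}$.*

Given times $t_0<\dots<t_n$, write $\|x\|_\alpha=\max_{i<j}|x_j-x_i|/(t_j-t_i)^\alpha$.

**Lemma 4.** *Let $0<\alpha\le\beta\le1$ with $\alpha+\beta>1$, and let $t_n-t_0\le T+1$. For arbitrary sequences $x$ and $s$ in $\mathbb R^d$,*

$$\Big|\sum_{b=i}^{j-1}\big(P(x_b)-P(x_i)\big)(s_{b+1}-s_b)\Big|\le C\|x\|_\alpha\|s\|_\beta(t_j-t_i)^{\alpha+\beta}. \tag{20}$$

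*If $x_j=u_j+\sum_{b<j}P(x_b)(s_{b+1}-s_b)$ and $\|s\|_\beta$ is below a fixed constant, then $\max_j|x_j-u_j|\le C\|s\|_\beta(1+\|u\|_\alpha)$.*

### 5.1. Proof of Theorem 1

We may assume that $\varepsilon$ is small. Let $K$ be a compact neighborhood of $K_0$ in $\Gamma$, and take

$$\gamma=\delta/50,\qquad m=\lceil\varepsilon^{-1/5}/\eta\rceil,\qquad \Delta=\varepsilon^2M,\qquad \alpha=\tfrac12-\tfrac\gamma2,\qquad \beta=\tfrac12+\gamma. \tag{21}$$

Then $M\asymp\varepsilon^{-1/5}$, $M^4\rho\to0$ and $B\Delta\le T$. We work on $\mathcal E_a$ with $a=(1-\delta)/2$. For $b<\tau\wedge B$, define $e_b$ by

$$x_{b+1}=x_b+P(x_b)(s_{b+1}-s_b)-\sum_{k=0}^{m-1}F_{bm+k}(x_b)+e_b. \tag{22}$$

We show that, with probability at least $1-C\varepsilon^{2\gamma}$,

- (a) $\sum_b|e_b|\le C\varepsilon^{2\gamma}$;
- (b) $\big|\sum_{b<j}P(x_b)(s_{b+1}-s_b)\big|\le C\varepsilon^{2\gamma}$ for all $j\le\tau\wedge B$;
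- (c) $\tau>B$, and $|x_b-y(bm)|\le C\varepsilon^{2\gamma}$ for all $b\le B$.

*Proof of (a).* By Lemma 2, Lemma 3(i) and (3),

$$|e_b|\le C\big(\rho^2M^{1/2}+\varepsilon^2M^{1-\delta}\big)+\sup_K|q_b-\mathbb Eq_b|.$$

There are at most $T/(\varepsilon^2M)$ blocks. The deterministic terms add up to at most $C(\varepsilon^{1/10-2\gamma}+\varepsilon^{10\gamma})\le C\varepsilon^{3\gamma}$. By Lemma 3(ii), the sum of the suprema has mean at most $CM^{-\delta/2}\le C\varepsilon^{5\gamma}$. Markov's inequality gives (a).

*Proof of (b).* Use the times $t_j=j\Delta+\sum_{b<j}|e_b|$, which are at most $T+1$ by (a). The sequence $u_j=x_j-\sum_{b<j}P(x_b)(s_{b+1}-s_b)$ satisfies $|u_j-u_i|\le C(t_j-t_i)$, so $\|u\|_\alpha\le C$. For $n=j-i\ge1$, (18) and $n\Delta\ge\varepsilon^2$ give

$$|s_j-s_i|\le C\varepsilon^{-\gamma}M^{-\delta/2}(n\Delta)^{1/2}\le C\varepsilon^{-3\gamma}M^{-\delta/2}(n\Delta)^\beta\le C\varepsilon^{2\gamma}(t_j-t_i)^\beta. \tag{23}$$

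Lemma 4 now gives (b).

*Proof of (c).* By (10),

$$y((b+1)m)=y(bm)-\sum_{k=0}^{m-1}F_{bm+k}(y(bm))+O(\Delta^2).$$

The map $\sum_{k<m}F_{bm+k}$ is $C\Delta$-Lipschitz. Subtracting this identity from (22) and using (a), (b) and Gronwall's inequality, we get $|x_b-y(bm)|\le C\varepsilon^{2\gamma}$ for $b\le\tau\wedge B$. Every point of $\Gamma$ this close to $K_0$ lies in $K$. Hence $\tau>B$.

Within block $b$, $\theta_k$ stays within $C\rho M^{1/2}$ of $x_b$, and $y$ moves by at most $C\Delta$. Both quantities are $O(\varepsilon^{2\gamma})$. Since $2\gamma=\delta/25$, the theorem follows. ∎

### 5.2. Proof of Corollaries 1 and 2

We first prove a general claim.

**Claim.** *Let stationary noises satisfy Assumption 2 with $\delta$ fixed, $\varepsilon\to0$ and $\eta\ge\varepsilon^A$. Let $s\asymp\eta\varepsilon^2$, and suppose that $\eta v_\infty/(2s)\to\varphi'$ locally uniformly, with $\varphi$ analytic. Then $\theta_{\lfloor t/s\rfloor}$ converges to the gradient flow of $R_\varphi$.*

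Let $K$ be a compact neighborhood of the limiting trajectory. By stationarity, $\operatorname{Var}Z^\lambda_{l,l+k}=v_k(\lambda)$. Letting $l\to\infty$ in (17) gives $|v_k-v_\infty|\le C\varepsilon^2(1-\kappa\eta)^k$. By (7),

$$\int_0^T\sup_K\big|s^{-1}F_{\lfloor t/s\rfloor}-\nabla_\Gamma R_\varphi\big|\,dt\le C\varepsilon^2+o(1). \tag{24}$$

By Gronwall's inequality, $y(t/s)$ stays in $K$ and converges uniformly to the flow. Theorem 1 with $N=T/s$ proves the claim.

By Lemma 1, the claim applies under Assumption 3 with $p>0$. Taking $s=\sigma^2$ gives Corollary 2.

For Corollary 1 we need the limit of $v_\infty/(2\sigma^2e_p(\eta))$. The following estimates of (9) are uniform for $\lambda$ in a compact subset of $(0,\infty)$.

*Case $p<1$.* Substitute $\omega=\eta u$. The resulting integrand is dominated by $C|u|^p/(1+u^2)$, so

$$\frac{v_\infty(\lambda)}{\sigma^2\eta^{p-1}}\to\frac1{2\pi}\int_{\mathbb R}\frac{|u|^p\,du}{\lambda^2+u^2}=\frac{\lambda^{p-1}}{2\cos(\pi p/2)}. \tag{25}$$

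This limit is also valid for $p=0$.

*Case $p=1$.* For fixed $\omega_0$, the range $|\omega|>\omega_0$ contributes $O(1)$ to $v_\infty/\sigma^2$. On $|\omega|\le\omega_0$ the integrand equals $(2\pi)^{-1}|\omega|/(\eta^2\lambda^2+\omega^2)$, up to a factor that tends to $1$ as $\eta,\omega_0\to0$. Thus $v_\infty/\sigma^2\sim\pi^{-1}\log(1/\eta)$.

*Case $p>1$.* Dominated convergence gives $v_\infty/\sigma^2\to\int f(\omega)/(4\sin^2(\omega/2))\,d\omega$.

Halving these limits and integrating in $\lambda$ gives the three regularizers. ∎

**Remark 1.** Suppose Assumption 3 holds with $0<p\le1$ and $\xi_k=\sum_{j\ge0}c_jg_{k-j}$, where $|c_j|\le C(1+j)^{-1-p/2}$. This includes the filter $(1-z)^{p/2}$. Then both corollaries also hold for the one-sided noise $w_k=\sigma\sum_{j=0}^kc_jg_{k-j}$.

This noise is a conditional expectation of the stationary one, so it satisfies Assumption 2. Its variances are $v_k=\sigma^2\sum_{j<k}b_j^2$, where

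$$b_j=\sum_{i\le j}c_i(1-\eta\lambda)^{j-i},\qquad |b_j|\le C(1-\kappa\eta)^{j/2}+C\eta^{-1}(1+j)^{-1-p/2}.$$

Therefore $v_\infty-v_k=o(\varepsilon^2)$ uniformly for $k\ge1/(\eta\varepsilon)$. The earlier steps contribute $O(\varepsilon)$ to the integral in (24), which thus still tends to zero.

### 5.3. Proof of Corollary 3

(i) Put $u=2|\sin(\omega/2)|/\eta$, and let $\nu_\eta$ be the image under $\omega\mapsto u$ of the measure $\mu_w(d\omega)/(2\varepsilon^2\eta^2(1+u^2))$. The denominator in (9) is $\eta^2(\lambda^2+u^2)(1+O(\eta))$. Hence

$$\frac{v_\infty}{2\varepsilon^2}=(1+O(\eta))\,\phi'_{\nu_\eta}$$

locally uniformly. By (17) the masses of the $\nu_\eta$ are bounded, so a subsequence converges weakly on the compact space $[0,\infty]$ to some $\nu$. The integrand in (11) is jointly continuous, so $\phi'_{\nu_\eta}\to\phi'_\nu$ locally uniformly. The claim of Section 5.2 applies with $s=\eta\varepsilon^2$.

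(ii) First let $\nu(du)=G(u)(1+u^2)^{-1}du$, with $G\ge0$ continuous and compactly supported in $(0,\infty)$. Take noise with spectral density $\frac12\eta^2G(|\omega|/\eta)$. This density is $O(\eta^2)$ and is supported on $|\omega|\asymp\eta$, so Assumption 2 holds with $\varepsilon^2=C\eta$ and $\delta=1$. By (9), $v_\infty/\eta\to\phi_\nu'$, and the claim applies with $s=\eta^2/2$.

Such measures are weakly dense among finite measures on $[0,\infty]$. Weak convergence of the measures implies convergence of the flows, by (7) and Gronwall's inequality. A diagonal argument completes the proof. ∎

### 5.4. Proof of Theorem 2

We may assume $\delta\le1/2$. Write $w_k=\sigma g_k+w_k'$. Since $|\sum_jc_je^{-ij\omega}-1|\le C|\omega|^{\delta/2}$, the spectral density of $w'$ is at most $C\sigma^2|\omega|^\delta$. By Lemma 1, with $\varepsilon^2=C\sigma^2/\eta$, the noise $w$ satisfies (16) and $w'$ satisfies Assumption 2.

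Fix a compact $K\ni\theta_0$ and use the parameters (21). Take $N=T/\sigma^2$ and $h=\sigma^2m\asymp\Delta$. The event $\mathcal E_{1/2}$ for $w$ and the event $\mathcal E_{(1-\delta)/2}$ for $w'$ have probability tending to one. Let $W$ be a Brownian motion with $W(k\sigma^2)=\sigma\sum_{0\le j<k}g_j$. Put $W_b=W((b+1)h)-W(bh)$, and let $s_b'$ be the analogue of $s_b$ for $w'$. Denote by $\mathcal F_b$ the $\sigma$-field generated by $(g_j)_{j<bm}$, and by $\mathsf b$ the drift of (12).

*The quadratic term.* Let $\bar w_k=\mathbb E[w_k'\mid\mathcal F_b]$. This noise satisfies Assumption 2, and on block $b$ it equals $\mathbb E[w_k\mid\mathcal F_b]$. Let $\bar q_b$ be the form (19) evaluated at $\bar w$. On that block $w-\bar w$ is independent of $\mathcal F_b$, so

$$\mathbb E[q_b(x)\mid\mathcal F_b]=\mathbb Eq_b(x)+\big(\bar q_b(x)-\mathbb E\bar q_b(x)\big).$$

By Lemma 3(ii), the supremum over $K$ of the last bracket has mean $o(h)$. Moreover, $\operatorname{Var}\tilde S_m=h+O(\varepsilon^2M^{1-\delta/2})$. Lemma 3(i), the bound $|v_k-v_\infty|\le C\varepsilon^2(1-\kappa\eta)^k$ and, if $\eta\to0$, (25) then give $\mathbb Eq_b(x)=h\,\mathsf b(x)+o(h)$, uniformly in $b$ and $x$.

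Define the martingale differences

$$\hat q_b=\mathbf 1_{b<\tau}\big(q_b(x_b)-\mathbb E[q_b(x_b)\mid\mathcal F_b]\big).$$

By Lemma 2, for $b<\tau\wedge B$,

$$x_{b+1}=x_b+P(x_b)W_b+h\,\mathsf b(x_b)+\hat q_b+P(x_b)(s'_{b+1}-s'_b)+e_b,$$

where $\sum_b|e_b|\to0$ in probability. By Lemma 3(i) and Doob's inequality,

$$\mathbb E\max_{j\le B}\Big|\sum_{b<j}\hat q_b\Big|^2\le CB\varepsilon^4M^3\le C\varepsilon^2M^2\to0.$$

*The term driven by $w'$.* The martingale differences $\mathbf 1_{b<\tau}P(x_b)W_b+\hat q_b$ have $L^n$ norm at most $C_n\Delta^{1/2}$ for every $n$. By Burkholder's inequality and Kolmogorov's criterion, their partial sums have a tight $\alpha$-Hölder norm for the times $j\Delta$. The same then holds for the times $t_j=j\Delta+\sum_{b<j}|e_b|$, whose increments are larger. Estimate (23) holds for $s'$. By Lemma 4, the partial sums of $P(x_b)(s'_{b+1}-s'_b)$ tend to zero uniformly, in probability.

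*Identification of the limit.* We have shown that, for $j\le\tau\wedge B$,

$$x_j=\theta_0+\sum_{b<j}\big[P(x_b)W_b+h\,\mathsf b(x_b)\big]+E_j,$$

where $E$ is adapted and $\max_j|E_j|\to0$ in probability. Let $\hat x$ solve the same recursion with $E=0$. Fix $r>0$, and stop at $\tau\wedge B$ or when $|E_j|$ first exceeds $r$. Doob's and Gronwall's inequalities bound the second moment of the stopped maximum of $|x_j-E_j-\hat x_j|$ by $Cr^2$. Hence $\max_{j\le\tau\wedge B}|x_j-\hat x_j|\to0$ in probability.

For globally Lipschitz coefficients, the Euler scheme $\hat x$ converges uniformly in probability to the solution of its equation [17]. That solution equals $X$ until it leaves $K$. Choose a compact $K_0$ that contains $X([0,T])$ with probability at least $1-r$, and let $K$ be a compact neighborhood of $K_0$. As in claim (c) of Section 5.1, $\tau>B$ outside an event of probability $r+o(1)$. Lemma 2 controls the iterates within blocks. Letting $r\to0$ finishes the proof. ∎

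### 5.5. Proof of Theorem 3

Take $\varepsilon$ from Lemma 1, and set

$$a=\mathsf h,\qquad \gamma=\frac{2-1/\mathsf h}{10},\qquad m=\lceil\varepsilon^{-\gamma}/\eta\rceil,\qquad N=T\sigma^{-1/\mathsf h}.$$

Then $M^4\rho\to0$, and a block lasts $h=m\sigma^{1/\mathsf h}\asymp M\varepsilon^{1/\mathsf h}\to0$ in slow time. On $\mathcal E_a$, (14), (15) and (19) give $\sup_K|q_b|\le C\rho^2M^2\le C\varepsilon^{7\gamma}h$. By Lemma 2,

$$x_{b+1}=x_b+P(x_b)(s_{b+1}-s_b)+e_b,\qquad |e_b|\le C\varepsilon^{7\gamma}h. \tag{26}$$

After time $\tau$, and off $\mathcal E_a$, redefine $x$ by (26) with $e_b=0$. Interpolate $x$ and $s$ linearly between the times $t_b=bh$.

The substitution $u=n\omega$ and dominated convergence give $\operatorname{Var}S_n\sim c_p^2\sigma^2n^{2\mathsf h}$. So the covariance of the Gaussian process $s$ converges to that of $c_pB^{\mathsf h}$. Fix $\beta\in(1/2,\mathsf h)$. By Lemma 1 and Kolmogorov's criterion, $\|s\|_\beta$ is tight. Hence $s\Rightarrow c_pB^{\mathsf h}$.

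We conclude with the compactness argument of Davie [18]. On any time interval of length $\ell\le1$, (20) and (26) give

$$\|x\|_\beta\le C+C\|s\|_\beta+C\ell^\beta\|s\|_\beta\|x\|_\beta.$$

Choosing $\ell$ small in terms of $\|s\|_\beta$ and concatenating intervals shows that $\|x\|_\beta$ is tight on $[0,T]$. By Skorokhod's theorem we may assume that, along a subsequence, $(x,s)$ converges uniformly almost surely, with bounded Hölder norms. By (20) and (26), the limit $(\hat X,c_pB^{\mathsf h})$ satisfies

$$\big|\hat X_t-\hat X_{t'}-c_pP(\hat X_{t'})(B^{\mathsf h}_t-B^{\mathsf h}_{t'})\big|\le C'|t-t'|^{2\beta}$$

for a finite random $C'$. Since $2\beta>1$, $\hat X$ solves the Young equation with the extended coefficient $P$.

A Young equation with a $C_b^2$ coefficient and a $\beta$-Hölder driver, $\beta>1/2$, has a unique solution [19]. Thus $\hat X=X$ until the exit from $K$. The localization is removed as in Section 5.4. ∎

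## Appendix A. Proof of Lemma 2

By (14), (15) and (18), $|\tilde Z_k(x)|\le C_1\rho$ for $x\in K$. Put $C_0=C_1+1$. We prove the lemma by induction on $b$, together with the statement that $\theta_{bm}=x_b+z$, where $z$ is normal to $\Gamma$ at $x_b$ and $|z|\le C_0\rho$. This holds at $b=0$.

Write $x=x_b$, $r=\rho M^a$, $G=I-\eta H(x)$ and $D_k=\theta_{bm+k}-x$. Let

$$\mathcal N(D)=\nabla L(x+D)-H(x)D=\tfrac12\mathcal T[D,D]+O(|D|^3).$$

Iterating (1) gives

$$D_k=G^kz+P\tilde S_k+\tilde Z_k+E_k,\qquad E_k=-\eta\sum_{j<k}G^{k-1-j}\mathcal N(D_j).$$

Here $\|G\|\le1$ and $|G^kz|\le C_0\rho(1-\kappa\eta)^k$. The first three terms are together at most $C_2r$. If $|D_j|\le2C_2r$ for all $j<k\le m$, then $|E_k|\le CMr^2\le Cc\rho$, which is at most $C_2r$ for small $c$. By induction on $k$,

$$|D_k|\le2C_2r,\qquad |E_k|\le CMr^2,\qquad 0\le k\le m.$$

This is the first assertion.

Since $PG=P$ and $Pz=0$, we have $PD_m=P\tilde S_m-\eta\sum_{k<m}P\mathcal N(D_k)$. Replacing $\mathcal N(D_k)$ by $\frac12\mathcal T[P\tilde S_k+\tilde Z_k,P\tilde S_k+\tilde Z_k]$ changes it by at most $Cr(|G^kz|+Mr^2)$. Summing and using (2),

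$$PD_m=P\tilde S_m-\frac\eta2\sum_{k<m}P\,\mathcal T[2P\tilde S_k+\tilde Z_k,\tilde Z_k]+O(r\rho+M^2r^3).$$

Next, Taylor's formula gives

$$x_{b+1}=\Pi(x+D_m)=x+PD_m+\tfrac12D^2\Pi[D_m,D_m]+O(r^3),$$

and $D_m=P\tilde S_m+O(\rho)$. Since $M^2r^2\le M^4\rho^2\le\rho$, all errors are $O(r\rho)$. This is the second assertion.

Finally, the new normal displacement is $QD_m+O(r^2)$. Its norm is at most $C_0\rho e^{-\kappa M}+C_1\rho+CMr^2$, which is at most $C_0\rho$ for small $c$. ∎

## Appendix B. Proof of Lemma 3

Write $Z_k^\zeta=Z^\zeta_{bm,bm+k}$, and use superscripts $i,j$ for coordinates. By (14), $q_b(x)$ is a finite sum of contour integrals of the scalar variables

$$\tilde S^i_m\tilde S^j_m,\qquad \eta\sum_{k<m}\tilde S^i_kZ^{\zeta,j}_k,\qquad \eta\sum_{k<m}Z^{\zeta',i}_kZ^{\zeta,j}_k,\qquad \zeta,\zeta'\in\partial\mathbb D. \tag{27}$$

The coefficients are deterministic and bounded uniformly in $x\in K$. The variables (27) do not depend on $x$, so it suffices to estimate them uniformly in $\zeta$ and $\zeta'$.

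(i) By (15), (16) and Gaussianity, $\|\tilde S_k\|_{L^n}\le C_n\varepsilon M^{1/2}$ and $\|Z_k^\zeta\|_{L^n}\le C_n\varepsilon$. The moment bound follows from Hölder's inequality.

The coordinates of the noise are independent and identically distributed. Hence $\mathbb E[\tilde S_k\tilde Z_k^\top]$ is $Q$ times a polynomial in $H$, and is annihilated by $P$. The mixed term of (19) therefore has mean zero. The first term has mean $\frac12\operatorname{Var}(\tilde S_m)J$. By (17),

$$\mathbb E[\tilde Z_k\tilde Z_k^\top]=Q\,v_{bm+k}(H)+O\big(\varepsilon^2(1-\kappa\eta)^k\big).$$

Summing over $k$ and using (7) and (8) gives the formula for $\mathbb Eq_b$.

(ii) The first variable in (27) has $L^2$ norm at most $C\varepsilon^2M^{1-\delta}$. The other two have the form $\sum_kU_kV_k$, with $V_k=\sqrt\eta\,Z_k^{\zeta,j}$ and $\mathbb E|U|^2\le C\varepsilon^2M^{2-\delta}$. We apply (6) to real and imaginary parts. It remains to show that

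$$\mathbb E\Big|\sum_{k<m}\mathsf u_kV_k\Big|^2\le C\varepsilon^2\qquad\text{for every real unit vector }\mathsf u. \tag{28}$$

The sum equals $\sum_{l\ge0}a_lw^j_{bm+l}$, where

$$a_l=\sqrt\eta\sum_{l<k<m}\mathsf u_k(1-\eta\zeta)^{k-1-l}.$$

By (14), the convolution inequality gives $\eta\sum_l|a_l|^2\le\kappa^{-2}$, and the Cauchy–Schwarz inequality gives $|a_0|^2\le\kappa^{-1}$. With $\mathsf u_k=0$ for $k\ge m$, we have $a_l-a_{l+1}=\sqrt\eta\,\mathsf u_{l+1}-\eta\zeta a_{l+1}$. Thus $\eta^{-1}\sum_l|a_{l+1}-a_l|^2\le C$.

To use (4) we must remove the initial value $a_0$. Let $n=\lceil1/\eta\rceil$ and $\chi_l=(1-l/n)_+$. The sequence $a-a_0\chi$ vanishes at $l=0$ and obeys the same two summed bounds, with larger constants. By (4), its contribution has $L^2$ norm at most $C\varepsilon$. The contribution of $a_0\chi$ is $a_0n^{-1}\sum_{l=1}^n\tilde S^j_l$, whose $L^2$ norm is at most $C\varepsilon$ by (3). This proves (28). ∎

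## Appendix C. Proof of Lemma 4

Inequality (20) is Young's estimate [16], and we recall its proof. Consider a partition of $[t_i,t_j]$ by grid points into $l\ge2$ intervals. Some interior point $t_b$ has neighbors $t_{b^-}$ and $t_{b^+}$ with $t_{b^+}-t_{b^-}\le2(t_j-t_i)/(l-1)$. Removing it changes the left-point Riemann sum by $(P(x_b)-P(x_{b^-}))(s_{b^+}-s_b)$, whose norm is at most

$$C\|x\|_\alpha\|s\|_\beta\Big(\frac{2(t_j-t_i)}{l-1}\Big)^{\alpha+\beta}.$$

Removing all interior points in turn and summing over $l$ gives (20), because $\alpha+\beta>1$.

For the second assertion, (20) and the boundedness of $P$ give

$$\|x-u\|_\alpha\le C\|s\|_\beta\big(1+\|x\|_\alpha\big)\le C\|s\|_\beta\big(1+\|u\|_\alpha+\|x-u\|_\alpha\big).$$

If $C\|s\|_\beta\le1/2$, the last term is absorbed on the left. Since $x_0=u_0$, the stated bound follows. ∎
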